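# Time-consistent Stochastic MPC with Online-optimized Policies: A Worst-case Square-root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control limits the violation probability of each constraint to ε given the measured state. Under unbounded disturbances, however, its closed-loop guarantees usually hold only given the initial state. This paper determines the worst-case cost of renewing the guarantee at every feasible state. We consider linear systems with additive Gaussian disturbances, half-space chance constraints that bound an observable output, and a strictly admissible terminal controller. With a fixed feedback gain, the risk grows only by logarithmic factors. With online-optimized feedback, a convex scheme with randomized recovery attains the risk $2\sqrt{\nu\varepsilon}$ whenever the system has a deadbeat gain of index ν, for any horizon and any number of constraints. The square root is unavoidable: on certain systems with ν = 1 and very many constraints, no causal controller improves on it by more than a power of log(1/ε). For static state feedback, the worst-case loss is the total number of predicted constraints, up to a subpolynomial factor and as long as this number is at most 1/ε.

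## I. Introduction

A robust model predictive controller is a function of the measured state, and whenever its optimization problem is feasible, its guarantee holds from that moment on [2]. Stochastic model predictive control (SMPC) is posed in the same spirit. Given the measured state, each future constraint may be violated with probability at most ε, called the *risk*. With unbounded disturbances the problem can become infeasible, and the closed loop need not inherit this property. Ideally, an SMPC scheme would

- *a)* optimize its affine feedback policy online,
- *b)* satisfy the chance constraints in closed loop,
- *c)* be *time consistent*, i.e., satisfy them anew, given the present, whenever the measured state is feasible,
- *d)* and be a static state feedback.

Bartos, Didier, Sieber, Köhler and Zeilinger [1] achieved *a)* and *b)* together by reconditioning: each new plan inherits its probability levels from the previous one. The resulting guarantee is conditional on the initial state. In particular, their scheme drops a present constraint that the previous plan would have violated [1, Remark 6], even if the original problem is feasible at the measured state. We show that such deliberate violations cannot be avoided in general, and we determine the worst-case price of *c)* and *d)*.

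*Related work:* For bounded disturbances, robust tightening gives guarantees conditional on the current state [3], [4]. For unbounded disturbances, one can bound the probability of losing feasibility [5] or fall back on earlier predictions [6]. The closest result on *c)* is due to Hewing and Zeilinger [7], see also [8]. They show that resetting to the measured state whenever possible preserves the risk. This requires a fixed gain and a tightening by a stationary symmetric set, which shrinks the feasible region.

Indirect feedback [9], its recent extensions [10], [11], and reconditioning [1], [12] condition their guarantees on the initial state. The schemes [13]–[16] combine optimized feedback with recovery mechanisms and, as discussed in [1], lack closed-loop guarantees. That constraints in expectation conflict with the principle of optimality is classical [17]. We are not aware of a previous lower bound on the risk caused by *c)* or *d)* that applies to all controllers.

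*Contribution:* Let $c$ be the number of half-spaces and $T$ the prediction horizon plus a settling time of the terminal controller. Let $D$ be the largest ratio of stationary to one-step standard deviation among the constraints. Table I summarizes the results.

1. We give time-consistent convex SMPC schemes. They solve the original, unmodified problem at every feasible state (Theorems 1 and 2).
2. Our main result is a lower bound for all causal controllers (Theorem 3). For optimized feedback and bounded ν, it matches the upper bounds up to logarithms.
3. We show that static state feedback pays a union bound over all predicted constraints in the worst case (Theorem 4).

**Table I.** Closed-loop risk for design risk ε, under Assumption 1 and for small ε.

| Requirement | Achievable | Unavoidable on some system |
|---|---|---|
| Guarantee from $x_0$ only | $\varepsilon$, see [1] | – |
| Time consistent, fixed gain | $O(\varepsilon(1+\log\frac1\varepsilon\,\log D))$ | – |
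| Time consistent, optimized feedback | $(T+1)\varepsilon$, and $2\sqrt{\nu\varepsilon}$ given a deadbeat gain | $\min\{T\varepsilon,\sqrt\varepsilon\}/\log^{C}\frac1\varepsilon$, with $\nu=1$ |
| Static state feedback | $6cT\varepsilon$ | $(cT)^{1-o(1)}\varepsilon$ for $cT\le1/\varepsilon$ |

*Outline:* Section II fixes the setting and Section III explains the mechanisms. Section IV presents the schemes, Section V the lower bound, and Section VI static feedback. Section VII concludes. The longer proofs are in the Appendix.

## II. Setup and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $Q(t)$ for the probability that a standard normal variable exceeds $t$. We use three standard facts. The hazard rate $-Q'/Q$ is increasing. It is at most $t+1/t$ for $t>0$. The function $Q(t)e^{t^2/2}$ is decreasing. The letter $C$ denotes absolute constants.

### B. Problem Setup

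As in [1], the system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k\sim\mathcal N(0,\Sigma)\ \text{i.i.d.},\quad \Sigma\succ0,\tag{1}$$
with measured state $x_k\in\mathbb R^n$. The constraints are $c$ *rows* $G_jx+H_ju\le b_j$ with $b_j>0$. Let $\mathcal V_{t,j}$ be the event that row $j$ is violated at time $t$. All rows have the design risk $\varepsilon<1/2$, and $\kappa:=Q^{-1}(\varepsilon)$ is the corresponding back-off in standard deviations.

Let $K$ be a terminal gain for which $A_K=A+BK$ is Schur stable. Define $G_{K,j}=G_j+H_jK$ and
$$\Sigma_i=\sum_{l=0}^{i-1}A_K^l\Sigma(A_K^l)^\top,\qquad \sigma_{j,i}^2=G_{K,j}\Sigma_iG_{K,j}^\top,\qquad \Delta_j=b_j-\kappa\sigma_{j,\infty}.$$

**Assumption 1** ([1, Assumption 1]). The rows confine some linear output of $(x,u)$ to a bounded polytope, and this output is observable under $u=Kx$. Moreover, $\Delta_j>0$ for all $j$.

A *deadbeat gain of index ν* is a matrix $K_0$ with $(A+BK_0)^\nu=0$. Every controllable system has one with $\nu\le n$. We let $D$ be the largest ratio $\sigma_{j,\infty}/\sigma_{j,1}$ over the rows with $G_{K,j}\ne0$, and $D=1$ if there are none.

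### C. Plans with Optimized Feedback

Fix a horizon $N\ge1$. A *plan* from $x$ is a policy
$$u_i=v_i+\sum_{l=1}^{i}\Phi_{i,l}w_{l-1}\quad(i<N),\qquad u_i=Kx_i\quad(i\ge N),$$
started at $x_0=x$. It is *admissible* if every row is violated with probability at most ε at every step $i\ge0$.

Let $\mathcal X$ be the set of states that have an admissible plan. By [1, Theorem 1], this is the feasible region of a finite second-order cone program. Let $\mathcal X_K\subseteq\mathcal X$ be the corresponding set for *fixed-gain* plans, i.e., $u_i=v_i+K(x_i-\mathbb Ex_i)$ for $i<N$. Plans are always selected measurably.

The terminal set of [1] is bounded [1, Appendix C]. Hence there is an $R$ with $\operatorname{tr}\Sigma_\infty\le R^2$ and $\mathbb E\|x_N\|^2\le R^2$ for all admissible plans. Put
$$\Gamma_i=\sum_{j}\Delta_j^{-2}(G_{K,j}A_K^i)^\top G_{K,j}A_K^i .$$
The *effective horizon* $T$ is the smallest integer above $N$ such that, with $\tau=T-N$ and $\gamma=1-1/T$,
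$$P:=\sum_{i\ge0}\gamma^{-i}\Gamma_{\tau+i}\quad\text{converges and}\quad 4R^2\operatorname{tr}P\le\varepsilon.\tag{2}$$
It exists because $\Gamma_i$ decays geometrically. If $A_K^{l}=0$, then $T\le N+l$.

### D. Time Consistency

A controller may be any randomized causal rule, and it knows $x_0$. Let $\mathcal F_k$ be generated by $x_0,\dots,x_k$ and the controller's random choices before time $k$.

**Definition 1.** A controller has *renewed risk $f$ on $\mathcal Y$* if, for every $x_0\in\mathcal Y$, all $t\ge k\ge0$ and all $j$,
$$\Pr[\mathcal V_{t,j}\mid\mathcal F_k]\le f\quad\text{almost surely on }\{x_k\in\mathcal Y\}.\tag{3}$$

The scheme of [1] satisfies (3) with $f=\varepsilon$ for $k=0$. A static state feedback that satisfies (3) for $k=0$ satisfies it for all $k$, by the Markov property.

## III. Renewing Chance Constraints: The Conceptual Idea

Each fresh plan places a new bet of size ε on every future constraint. The controller re-plans after good outcomes and is left with the old plan after bad ones. These bets can therefore add up.

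With a fixed gain, all bets on one constraint concern partial sums of the same Gaussian random walk. They are strongly correlated, and only logarithmically many of them matter. With optimized feedback, each plan can assign the whole variance of a distant constraint to the very next disturbance. The bets are then independent, and the risk can approach $T\varepsilon$.

A controller can escape a lost bet by a short maneuver that ignores the constraints. Doing so at rate ϱ costs a risk of order ϱ and limits the number of relevant bets to $1/\varrho$. Balancing $\varrho$ against $\varepsilon/\varrho$ gives $\sqrt\varepsilon$. Section IV makes this precise, and Section V shows that no better mechanism exists in general.

## IV. Proposed Time-consistent SMPC Algorithm

### A. Proposed SMPC Scheme

Given a deadbeat gain, the *recovery plan* started at time $l$ is
$$\xi_l=0,\qquad \xi_{t+1}=A_K\xi_t+w_t,\qquad u_t=K\xi_t+K_0(x_t-\xi_t).\tag{4}$$
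The difference $x_t-\xi_t$ evolves under $A+BK_0$, so $(x_t,u_t)=(\xi_t,K\xi_t)$ for $t\ge l+\nu$. Since $\Delta_j>0$, the recovery plan has risk at most ε at all of these times.

> **Algorithm 1** (region $\mathcal Y\in\{\mathcal X,\mathcal X_K\}$, rate $\varrho\in[0,1]$, $x_0\in\mathcal Y$). At each time $k$:
> 1. Measure $x_k$ and draw an independent bit $\chi_k$ with $\Pr[\chi_k=1]=\varrho$.
> 2. If $x_k\in\mathcal Y$, start an admissible plan from $x_k$, with fixed gain if $\mathcal Y=\mathcal X_K$. Any cost may be used to select it.
> 3. If $x_k\notin\mathcal Y$ and $\chi_k=1$, start the recovery plan (4).
> 4. Apply the input of the most recently started plan.

For $\varrho=0$ this is the usual fallback on the last solution, and no deadbeat gain is needed.

### B. Closed-loop Analysis

**Theorem 1 (Fixed gain).** *Let Assumption 1 hold and $\kappa\ge1$. Algorithm 1 with $\mathcal Y=\mathcal X_K$ and $\varrho=0$ has renewed risk $6(1+3\kappa^2\log D)\,\varepsilon$ on $\mathcal X_K$.*

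*Proof.* See Appendix A. ∎

**Theorem 2 (Optimized feedback).** *Let Assumption 1 hold and $\mathcal Y=\mathcal X$.*

1. *With $\varrho=0$, Algorithm 1 has renewed risk $(T+1)\varepsilon$ on $\mathcal X$.*
2. *If a deadbeat gain of index ν exists and $\varrho=\sqrt{\varepsilon/\nu}$, Algorithm 1 has renewed risk $2\sqrt{\nu\varepsilon}$ on $\mathcal X$.*

*Proof.* Fix $t\ge k$ and $j$, and condition on $\mathcal F_k$ with $x_k\in\mathcal X$. The plan in force at time $t$ was started at some time $l\in[k,t]$. Let $\mathcal E_l$ be the event that a plan is started at $l$ and would violate row $j$ at time $t$ if it were followed until then. Recovery plans with $l>t-\nu$ are excluded from this definition. Then $\Pr[\mathcal E_l]\le\varepsilon$. Also $\Pr[\mathcal E_t]=0$, because the first input of an admissible plan is deterministic.

*Part I: No recovery.* The events $\mathcal E_l$ with $l>t-T$ contribute at most $(T-1)\varepsilon$. For the others, define $\xi_k=0$ and $\xi_{i+1}=A_K\xi_i+w_i$. Let $x^{(l)}$ be the trajectory of the plan started at $l\le t-T$. Then
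$$x^{(l)}_t=\xi_t+A_K^{t-l-N}\big(x^{(l)}_{l+N}-\xi_{l+N}\big).$$
Thus $\mathcal E_l$ implies
$$G_{K,j}\xi_t>\kappa\sigma_{j,\infty}\qquad\text{or}\qquad G_{K,j}A_K^{t-l-N}\big(x^{(l)}_{l+N}-\xi_{l+N}\big)>\Delta_j .$$
The first event does not depend on $l$ and has probability at most ε. By Markov's inequality, the second has probability at most $4R^2\operatorname{tr}\Gamma_{t-l-N}$. By (2), these terms sum to at most ε.

*Part II: Randomized recovery.* A recovery plan is started in $(t-\nu,t]$ with probability at most $\nu\varrho$. A plan started at $l$ is still in force at $t$ only if $\chi_{l+1}=\dots=\chi_t=0$, and these bits are independent of $\mathcal E_l$. Hence
$$\Pr[\mathcal V_{t,j}]\le\nu\varrho+\sum_{l=k}^t\varepsilon(1-\varrho)^{t-l}\le\nu\varrho+\frac{\varepsilon}{\varrho}=2\sqrt{\nu\varepsilon}.\qquad∎$$

**Remark 1.** Part II uses only the risk bound of each plan and the independence of the bits. It therefore also applies to non-Gaussian i.i.d. disturbances, provided the plans and the terminal controller started at the origin have risk at most ε. The recovery maneuver can require large inputs, so hard input limits are not covered.

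## V. The Square-root Law

One might hope that a better choice of plans, or a nonlinear controller, removes the loss in Theorem 2. The main result rules this out.

**Theorem 3 (Lower bound for all causal controllers).** *There are absolute constants $C$ and $\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every integer $T_0\ge4$, there is a constrained system (1) that satisfies Assumption 1 and has*
$$N=2,\qquad T\le T_0,\qquad \nu=1,\qquad D\le\varepsilon^{-1/2},$$
*and there is an $x_0\in\mathcal X$, such that the following holds. If a causal controller started at $x_0$ satisfies*

1. *$\Pr[\mathcal V_{t,j}]\le f$ for all $t,j$, and*
2. *$\Pr[\mathcal V_{k,j}\mid x_k]\le f$ almost surely on $\{x_k\in\mathcal X\}$, for all $k,j$,*

*then*
$$f\ \ge\ \frac{\min\{T_0\varepsilon,\sqrt\varepsilon\}}{\log^{C}(1/\varepsilon)}.\tag{5}$$
*In particular, (5) holds for every controller with renewed risk $f$ on $\mathcal X$.*

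*Proof.* See Appendix B. ∎

The system combines three effects.

- It has many weak rows. Each is harmless in the predictions, but at almost every step one of them is pressing. Honoring it uses up an actuator reserve, which each plan expects to regain one step later.
- Without the reserve, an affine plan passes the next disturbance into a delay line. There it endangers each of many rows with probability at most ε. Once the disturbance is observed, it is usually canceled, and the same bet is placed again.
- With probability about $\sqrt\varepsilon$, the disturbance is too large to cancel. The controller must then violate one of a few actuator rows, or leave the excess in the delay line, where the bets add up.

**Remark 2.** Condition 2 concerns only the present step. It holds for any controller that respects the constraints whenever the SMPC problem is feasible at the measured state. On this system, [1] achieves the closed-loop risk ε. For small ε and large $T_0$, every controller that does so must sometimes violate a constraint at a feasible state.

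**Remark 3.** On the same system, Theorem 1 gives the renewed risk $O(\varepsilon\log^2(1/\varepsilon))$ on $\mathcal X_K$. The polynomial loss thus comes from the additional states that optimized feedback makes feasible.

**Remark 4 (The factor √2).** Suppose that a renewed risk $f\to0$ is required, and recall that $\log(1/Q(t))\sim t^2/2$. For bounded ν, Theorem 2 shows that the design back-off $\kappa=(\sqrt2+o(1))\,Q^{-1}(f)$ suffices whenever Assumption 1 holds at that level. By Theorem 3, no constant below $\sqrt2$ works for all such systems.

## VI. Static State Feedback

Algorithm 1 stores its last plan, and its risk bound $2\sqrt{\nu\varepsilon}$ does not depend on $c$. Without memory, no such bound is possible.

**Theorem 4 (The price of forgetting).**

1. *Under Assumption 1, there is a Borel static state feedback on $\mathbb R^n$ with renewed risk $6cT\varepsilon$ on $\mathcal X$.*
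2. *For every $0<\mu<\kappa$, there is a system that satisfies Assumption 1 and has $N=2$, $T\le4$ and $c\le e^{\mu^2/2+C(\mu+1)}$, with the following property. For every randomized controller that uses only $(k,x_k)$, there are an $x_0\in\mathcal X_K$ and a row $j$ with*
$$\Pr[\mathcal V_{1,j}]\ \ge\ \tfrac1{70}\,Q\big(\sqrt{\kappa^2-\mu^2}\big)\ \ge\ \tfrac1{70}\,e^{\mu^2/2}\varepsilon.\tag{6}$$

*Proof.* See Appendix C. ∎

Among systems with $cT\le M\le1/\varepsilon$, the worst-case factor is therefore $M^{1-o(1)}$ as $M\to\infty$. For μ close to κ, (6) is bounded below by an absolute constant, however small ε is. On the same system, Algorithm 1 has renewed risk $5\varepsilon$. The feedback in the first part solves a nonconvex problem, so it is an existence result.

## VII. Conclusion

In the setting of [1], renewing chance constraints at every feasible state costs at most logarithmic factors with a fixed gain. With optimized feedback and a deadbeat gain of bounded index, the worst-case risk is $\min\{T\varepsilon,\sqrt\varepsilon\}$ up to logarithms, and a convex scheme attains it. Static state feedback can be worse still.

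These are worst-case statements about safety, and no cost bound is claimed. The system in Theorem 3 grows with $T_0$ and $1/\varepsilon$, and it has exponentially many rows. The exact price for a fixed number of rows and the optimal dependence on ν remain open.

## Appendix

### A. Proof of Theorem 1

We use the geometric blocking familiar from iterated-logarithm inequalities [18]. Fix $t\ge k$ and $j$, and condition on $\mathcal F_k$ with $x_k\in\mathcal X_K$. Define
$$S_i=\sum_{a=0}^{i-1}G_{K,j}A_K^aw_{t-1-a},\qquad 0\le i\le t-k .$$
These are partial sums of independent centered Gaussians, with variances $\sigma_{j,i}^2$.

If the plan in force was started at $t-i$, the value of row $j$ is its planned mean plus $S_i$. This mean is at most $b_j-\kappa\sigma_{j,i}$. Hence $\mathcal V_{t,j}$ implies $S_i>\kappa\sigma_{j,i}$ for some $i\ge1$, which is impossible if $G_{K,j}=0$.

Otherwise, split the indices into blocks on which $\sigma_{j,i}^2$ varies by a factor of at most $1+\kappa^{-2}$. Since $\log(1+\kappa^{-2})\ge\kappa^{-2}\log2$, at most $1+3\kappa^2\log D$ blocks are needed. By Lévy's maximal inequality and the hazard rate bound, each block contributes at most
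$$2Q\Big(\frac{\kappa}{\sqrt{1+\kappa^{-2}}}\Big)\le2Q\Big(\kappa-\frac1{2\kappa}\Big)\le2\varepsilon\exp\Big(\frac{\kappa+1/\kappa}{2\kappa}\Big)\le6\varepsilon.\qquad∎$$

### B. Proof of Theorem 3

Take $\varepsilon_0$ small, so that κ is large. Set
$$q=\Big\lceil\tfrac12(4\kappa^2)^8\Big\rceil,\qquad s=\Big\lfloor\frac{\kappa^2}{4\log(2q)}\Big\rfloor\ge1,\qquad L=(2q)^s .$$
Let $\mathcal A$ be the set of $s\times q$ arrays that have exactly one nonzero entry, equal to $\pm s^{-1/2}$, for each first index. It is symmetric and consists of $L$ unit vectors, each with $\ell_1$-norm $\sqrt s\le\kappa$. Define
$$\|d\|_*=\max_{\alpha\in\mathcal A}\langle\alpha,d\rangle=s^{-1/2}\sum_{a=1}^s\max_i|d_{ai}| .$$
The unit ball of this norm has $L$ facets, but it can be described by $2sq+1$ inequalities using auxiliary variables.

**Lemma 1.** *A standard Gaussian array $d$ satisfies*
$$\Pr[\|d\|_*>\kappa]\le L\varepsilon,\qquad \Pr[\|d\|_*>\kappa+1/\kappa]\ge L\varepsilon/10 .$$

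*Proof.* The first claim is a union bound. For the second, let $h=\kappa/\sqrt s$, so that $h^2\ge4\log(2q)\ge32\log(4\kappa^2)$.

Fix $\alpha\in\mathcal A$ and let $Z=\langle\alpha,d\rangle$. The $s$ signed entries selected by α equal $Z/\sqrt s+\zeta_a$, where the $\zeta_a$ are centered Gaussians of variance at most one. Consider the event that all $\zeta_a\ge-h/4$ and all unselected entries have modulus at most $3h/4$. It is independent of $Z$, and it fails with probability at most
$$se^{-h^2/32}+2qs\,e^{-9h^2/32}\le2se^{-h^2/32}\le\tfrac12 .$$
If this event holds and $Z>\kappa+1/\kappa$, then α is the unique maximizer of $\langle\cdot,d\rangle$ over $\mathcal A$. Summing these disjoint events over α gives a probability of at least $\frac L2Q(\kappa+1/\kappa)$. Finally, the hazard rate bound gives $Q(\kappa+1/\kappa)\ge\varepsilon e^{-1-2/\kappa^2}\ge\varepsilon/5$. ∎

*Part I: The system.* Define
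$$W=\min\Big\{T_0-2,\Big\lfloor\frac1{2L\varepsilon}\Big\rfloor\Big\},\quad \Lambda=\kappa+1,\quad \eta=\frac1{3\kappa},\quad \omega=\frac{\eta}{3W\Lambda},\quad \delta=\frac{\omega}{2(\Lambda+W)} .$$
Since $L\le e^{\kappa^2/4}\le\varepsilon^{-1/2}$, we have $W\ge2$.

The state consists of $g\in\mathbb R^{n_g}$, $d\in\mathbb R^{s\times q}$, a scalar $\bar\lambda$, and a delay line of $W$ pairs $(z^l,\beta^l)\in\mathbb R^{s\times q}\times\mathbb R$. The input consists of scalars λ and β, an array $z\in\mathbb R^{s\times q}$, a vector $y\in\mathbb R^s$, and a reset vector $r$. The dynamics are
$$g^+=w^g,\qquad d^+=w^d,$$
$$(\bar\lambda,z^1,\beta^1,\dots,z^W,\beta^W)^+=(\lambda,z,\beta,z^1,\beta^1,\dots,z^{W-1},\beta^{W-1})+r+w' .$$
All disturbance entries are independent. Their standard deviations are $\sqrt{\pi/2}/n_g$ for $w^g$, one for $w^d$, and σ for $w'$.

We take $K=0$. Then $A_K^W=0$, so $T\le W+2\le T_0$. The input $r$ can cancel the shift, so $\nu=1$. The rows are

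$$\begin{aligned}
&\langle\theta,g\rangle-\lambda\le\delta&&\text{for all sign vectors }\theta,&&\text{(7a)}\\
&\pm z_{ai}\le\Lambda(1-\lambda),\quad \beta\le\Lambda(1-\lambda),\quad-\beta\le\delta&&\text{for all }a,i,&&\text{(7b)}\\
&\pm(d_{ai}-z_{ai})-y_a\le\Lambda(1-\bar\lambda+2\delta)&&\text{for all }a,i,&&\text{(7c)}\\
&s^{-1/2}\textstyle\sum_ay_a+\beta\le\kappa,&&&&\text{(7d)}\\
&\textstyle\sum_l\beta^l\le\Lambda,&&&&\text{(7e)}\\
&\textstyle\sum_{l\in S}\big(\langle\alpha_l,z^l\rangle-\beta^l\big)\le\eta&&\text{for all }S\subseteq\{1,\dots,W\},\ \alpha_l\in\mathcal A,&&\text{(7f)}\\
&\langle\theta,r\rangle\le\delta&&\text{for all sign vectors }\theta,&&\text{(7g)}
\end{aligned}$$

together with a large box on $(x,u)$. The origin satisfies every row strictly. The box provides the boundedness and observability in Assumption 1.

As $n_g\to\infty$, the standard deviation of $\langle\theta,w^g\rangle$ tends to zero and $\|w^g\|_1\to1$ in probability. Choose $n_g$ so large that κ times this standard deviation is below δ. Let $\mathcal T$ be the event that
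$$\big|\|w_k^g\|_1-1\big|\le\delta\quad\text{and}\quad\|w'_k\|_\infty\le\delta\qquad\text{for all }k\le W .$$
By increasing $n_g$ and decreasing σ, we ensure $\Pr[\mathcal T^c]\le L\varepsilon/40$.

*Part II: Feasible states.* Call a state *regular* if
$$\|g\|_1\le1+\delta,\qquad\|d\|_*\le\kappa,\qquad|\bar\lambda|\le1+2\delta,$$
and all entries of the delay line have modulus at most ω. We claim that regular states lie in $\mathcal X$. Consider the following plan, in which all unlisted inputs are zero.

- Step 0: $\lambda=1$ and $y_a=\max_i|d_{ai}|$.
- Step 1: $\beta=\kappa$ and $z=w_0^d$, which is the new value of $d$.
- Later steps: $u=0$.

At step 0 all rows hold by substitution. For the later steps, first let $\sigma=0$.

Rows (7a) have risk below ε by the choice of $n_g$. Rows (7b) have risk below ε because $\Lambda>\kappa$. Rows (7d) and (7g) hold surely. None of these rows depends on σ.

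Rows (7c) hold with slack $2\Lambda\delta$ at step 1. Afterwards they compare a standard Gaussian with $\Lambda(1+2\delta)>\kappa$. The left side of (7e) is at most $\kappa+W\omega<\Lambda$. In (7f), the initial contents of the line contribute at most $W\Lambda\omega=\eta/3$. The only other possible contribution is one term $\langle\alpha,w_0^d\rangle-\kappa$, which has mean $-\kappa$ and variance one.

Thus all rows affected by σ have slack, uniformly over regular states and steps $i\ge1$. The plan is therefore admissible for small $\sigma>0$ and a large box. The same computation with $u=0$ gives $\Delta_j>0$. Each entry of the line accumulates at most $W$ independent disturbances, so $D\le\sqrt W\le\varepsilon^{-1/2}$.

*Part III: The controller must repeat its bet.* Let $x_0$ have $\|g\|_1=1$ and all other entries zero. It is regular. Take any controller that satisfies conditions 1 and 2. Let $\mathcal G$ be the event that, at all times $k\le W$,

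- rows (7b)–(7e) hold,
- $\|r_k\|_\infty\le\delta$,
- and all rows (7a) hold if $x_k\in\mathcal X$.

There are $4sq+4$ rows in (7b)–(7e). If $\|r_k\|_\infty>\delta$, at least a quarter of the rows (7g) are violated, so this has probability at most $4f$. The tightest row in (7a) is $\theta=\operatorname{sign}g_k$. It is determined by $x_k$, so condition 2 applies to it. Hence
$$\Pr[\mathcal G^c]\le(W+1)Jf,\qquad J:=4sq+9.\tag{8}$$

Let $k^*$ be the first time with $\|d_k\|_*>\kappa$, and work on $\mathcal T\cap\mathcal G$. Suppose that $x_0,\dots,x_k$ are regular, where $k<W$. At these times, (7a) and (7b) give
$$1-2\delta\le\lambda\le1,\qquad \|z\|_\infty\le2\Lambda\delta,\qquad|\beta|\le2\Lambda\delta .$$
Each step perturbs a stored entry by at most $2\delta$. Therefore
$$1-4\delta\le\bar\lambda_{k+1}\le1+2\delta,\tag{9}$$
and the entries of the line are at most $2\Lambda\delta+2W\delta=\omega$ in modulus. Thus $x_{k+1}$ is regular unless $k+1=k^*$. By induction, (9) holds for $k+1=k^*$ whenever $k^*\le W$.

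Let $\mathcal R$ be the event that $k^*\le W-1$ and $\|d_{k^*}\|_*>\kappa+3\eta$. The arrays $d_1,d_2,\dots$ are i.i.d. and unaffected by the controller. By Lemma 1 and $WL\varepsilon\le1/2$,
$$\Pr[\mathcal R]\ge(W-1)L\varepsilon/20.\tag{10}$$

*Part IV: A lost bet cannot be repaired.* Work on $\mathcal R\cap\mathcal T\cap\mathcal G$, and let $\alpha^*\in\mathcal A$ attain $\|d_{k^*}\|_*$. At time $k^*$, rows (7c) and (7d) together with (9) give
$$\langle\alpha^*,d-z\rangle\le\kappa-\beta+6\Lambda\kappa\delta .$$
At time $W$, this pair $(z,\beta)$ sits at position $l^*=W-k^*$, and each of its entries has been perturbed by at most $2W\delta$. Since $6\Lambda\kappa\delta+2W\Lambda\delta\le3\Lambda\omega\le\eta$, we obtain
$$\langle\alpha^*,z^{l^*}\rangle-\beta^{l^*}>2\eta.\tag{11}$$
At that time, (7b) also gives $\beta^l\ge-\omega$ for all $l$. Hence (7e) yields $\sum_l\max\{\beta^l,0\}\le\kappa+2$.

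Now draw a row of (7f) at random, independently of the closed loop. Put each $l$ in $S$ independently with probability $p=\eta/(2\kappa+4)$, and draw the $\alpha_l$ independently and uniformly from $\mathcal A$. For a fixed state as above:

- With probability $p/L$, we have $l^*\in S$ and $\alpha_{l^*}=\alpha^*$.
- Independently of this, $\sum_{l\in S\setminus\{l^*\}}\beta^l\le\eta$ with probability at least $1/2$, by Markov's inequality.
- Given $S$ and $\alpha_{l^*}$, we have $\sum_{l\in S\setminus\{l^*\}}\langle\alpha_l,z^l\rangle\ge0$ with probability at least $1/2$, by symmetry.

If all three occur, (11) shows that the row is violated. Averaging condition 1 over the rows and using (8) and (10) gives
$$f\ \ge\ \frac{p}{4L}\Big(\frac{(W-1)L\varepsilon}{40}-(W+1)Jf\Big).$$
Since $W+1\le3(W-1)$, it follows that
$$f\ \ge\ \min\Big\{\frac{L\varepsilon}{240J},\ \frac{p(W-1)\varepsilon}{320}\Big\}.$$

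The numbers $J$ and $1/p$ are polynomially bounded in κ, and $L\ge e^{\kappa^2/4}/(2q)\ge\varepsilon^{-1/2}\kappa^{-C}$. Moreover, $W-1\ge\min\{T_0,\varepsilon^{-1/2}\}/C$. As $\kappa^2\le2\log(1/\varepsilon)$, this proves (5). ∎

### C. Proof of Theorem 4

*Part I: A static feedback.* We construct a stochastic Lyapunov function, using the shifted and reconditioned plan of [1] as the candidate.

For any plan π from $x$, admissible or not, let $\rho_i(\pi)$ be the expected number of violated rows at step $i$. Define
$$\Psi(\pi)=\sum_{i=0}^{T-1}\gamma^{-i}\rho_i(\pi)+\gamma^{-T}\,\mathbb E[x_N^\top Px_N].$$
This function is lower semicontinuous in $x$ and the plan parameters. On each compact ball of parameters it therefore has a Borel minimizer [19, Proposition 7.33]. Take the smallest integer radius whose minimum is within ε of the overall infimum. This gives a Borel selection $\pi(x)$. The feedback applies the first input of $\pi(x)$. Put $V(x)=\Psi(\pi(x))$.

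Let $\hat\pi$ be the plan π shifted by one step, with $w_0$ fixed at its realized value. It is a plan from $x_1$, and $\mathbb E\rho_i(\hat\pi)=\rho_{i+1}(\pi)$.

At step $T$, row $j$ equals $G_{K,j}A_K^\tau x_N$ plus a centered Gaussian with standard deviation at most $\sigma_{j,\infty}$. Splitting $b_j=\kappa\sigma_{j,\infty}+\Delta_j$ and applying Markov's inequality gives
$$\rho_T(\pi)\le c\varepsilon+\mathbb E[x_N^\top\Gamma_\tau x_N].$$
Since $A_K^\top PA_K=\gamma(P-\Gamma_\tau)$, we also have
$$\mathbb E[x_{N+1}^\top Px_{N+1}]=\gamma\,\mathbb E[x_N^\top(P-\Gamma_\tau)x_N]+\operatorname{tr}(P\Sigma).$$
In $\mathbb E\Psi(\hat\pi)$, the two terms containing $\Gamma_\tau$ cancel. With $\gamma^{-T}\le4$ and $\operatorname{tr}(P\Sigma)\le\varepsilon/4$, we get
$$\mathbb E\Psi(\hat\pi)\le\gamma\Psi(\pi)+(4c+1)\varepsilon,\qquad\text{hence}\qquad\mathbb E[V(x_{k+1})\mid x_k]\le\gamma V(x_k)+6c\varepsilon .$$

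For $x_0\in\mathcal X$, an admissible plan shows that $V(x_0)\le(4cT+2)\varepsilon\le6cT\varepsilon$. By induction, $\mathbb EV(x_k)\le6cT\varepsilon$ for all $k$. Finally, $V(x_k)$ is at least the number of rows violated at time $k$. The Markov property now gives (3).

*Part II: The lower bound.* The construction hides one shifted coordinate among Gaussian noise, as in sparse signal detection [20]. Let
$$a=\mu+1,\qquad L=\big\lceil48a^2e^{a^2/2+a}\big\rceil,\qquad b=\kappa\sqrt{1+2\sigma^2},\qquad\vartheta=\mu/b,$$
with $\sigma>0$ small.

We first choose a small family of sign vectors. For uniform $\theta\in\{\pm1\}^L$ and $u\ne0$, the Paley–Zygmund inequality and symmetry give $\Pr[\langle\theta,u\rangle>\|u\|/2]\ge3/32$. Half-spaces in $\mathbb R^L$ have VC dimension $L+1$. By the uniform convergence theorem [21], some list Θ of at most $CL$ sign vectors reproduces all half-space probabilities within $1/32$. For every $u\ne0$, at least a fraction $1/16$ of Θ then satisfies $\langle\theta,u\rangle>\|u\|/2$.

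The state is $(z,y)\in\mathbb R^L\times\mathbb R^L$, the input is $u\in\mathbb R^L$, and
$$z^+=\sigma w',\qquad y^+=z+\vartheta w+\sqrt{1-\vartheta^2}\,\zeta\mathbf 1,$$
where $w,w'\in\mathbb R^L$ and $\zeta\in\mathbb R$ are independent standard Gaussians. The rows are
$$y_i-u_i\le b\quad(i\le L),\qquad\langle\theta,u\rangle\le\vartheta a\quad(\theta\in\Theta),$$
together with a large box. With $K=0$, Assumption 1 holds and $T\le4$. Also $c\le CL$, which gives the stated bound on $c$. Each state $x_0=(\vartheta a\,\mathbf e_j,0)$ lies in $\mathcal X_K$: take $u_1=\vartheta a\,\mathbf e_j$ and all other inputs zero.

Suppose that a controller uses only $(k,x_k)$ and has risk at most $f$ at time 1 from all of these states. Draw $j$ uniformly. Averaging over Θ gives $\Pr[\|u_1\|>2\vartheta a]\le16f$.

Let $I$ be the set of coordinates in which $u_1$ is at least ϑ if $\|u_1\|\le2\vartheta a$, and let $I=\emptyset$ otherwise. Then $|I|\le4a^2$.

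Given ζ, the controller learns about $j$ only through $Y=a\mathbf e_j+w$. Relative to a standard Gaussian vector, $Y$ has density $e^{aY_j-a^2/2}$, which is at most $e^{a^2/2+a}$ when $w_j\le1$. Changing measure and summing over $j$ gives
$$\Pr[j\in I,\ w_j\le1\mid\zeta]\le\frac{4a^2e^{a^2/2+a}}{L}\le\frac1{12}.$$
Since $\Pr[0<w_j\le1]>1/3$, we get $\Pr[j\notin I,\ w_j>0\mid\zeta]\ge1/4$.

Suppose that $j\notin I$, $w_j>0$, $\|u_1\|\le2\vartheta a$ and $\zeta\ge\sqrt{b^2-\mu^2}$. Then, at time 1,
$$y_j-u_j>\vartheta\mu+\frac{b^2-\mu^2}{b}=b .$$
Hence $17f\ge\frac14Q(\sqrt{b^2-\mu^2})$. For small σ this gives the first inequality in (6). The second holds because $Q(t)e^{t^2/2}$ is decreasing. ∎
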